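# Optimal Covariate Distribution for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax risk of linear regression with $n$ random observations of $d$ covariates depends on the distribution of the covariates. Its smallest possible value lies between $d/(n-d+1)$ and $d/(n-d-1)$ times the noise variance, but has not been determined. We show that if $d/n$ is bounded away from one, the uniform distribution on the sphere attains this value up to an error that is exponentially small in $n$. The comparison is with all covariate distributions that have finite second moments.

## 1 Introduction

In most applications of linear regression the covariates are sampled rather than chosen, and their distribution determines how well we can predict. A distribution that is nearly concentrated on a hyperplane can make the risk arbitrarily large. It is less clear how small the risk can be. This smallest value is the best lower bound that holds for every estimator and every covariate distribution.

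Take the noise variance to be one. With a fixed design the risk is $d/n$, and random sampling can only increase it (Rosset and Tibshirani, 2020). Gaussian covariates give $d/(n-d-1)$ (Breiman and Freedman, 1983). Other covariates with independent coordinates have the same limit when $d/n$ converges, under moment conditions (Hastie et al., 2022).

The closest work is that of Mourtada (2022). He expressed the minimax risk exactly in terms of the sample covariance matrix and proved that it is at least $d/(n-d+1)$ for every distribution. This locates the minimum to a relative accuracy of order $1/n$ when $d/n$ is bounded away from one. It does not separate the Gaussian from the natural candidate for the optimum, the uniform distribution on the sphere. Usual random matrix expansions cannot close the gap, because a competing distribution may have dependent coordinates, have only two moments, and change with $n$.

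This article determines the minimum to within $e^{-cn}$, uniformly over $d\le(1-\delta)n$. In particular, the sphere is optimal to every order in $1/n$, including when $d$ is proportional to $n$. The proof rests on exact identities for the risk, given in the next section. We also reduce the optimal value to a double integral. We do not remove the exponentially small term, so exact optimality at a given $(n,d)$ is not claimed.

## 2 Optimal Distribution

### 2.1 Mathematical Formulation

Let $x_1,\ldots,x_n\in\mathbb R^d$ be independent draws from $P$. The responses follow a linear model with standard normal noise. A linear change of coordinates does not affect the problem, so we assume $E_P\,xx'=I$. Put $S=\sum_i x_ix_i'$.

By Mourtada (2022), the minimax excess prediction risk is infinite if $P$ gives positive mass to a hyperplane through the origin. Otherwise, for $n\ge d$, it is attained by least squares and equals
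$$R(P)=E\operatorname{tr}S^{-1}.$$
We consider only distributions of the second kind.

Let $P_0$ be the uniform distribution on the sphere of radius $\sqrt d$. A subscript $0$ marks quantities computed under $P_0$. For $d=1$, Jensen's inequality shows that $P_0$ is optimal, so let $d\ge2$. Write $m=n-d$ and $k=m+1$, and assume $m\ge2$. Conditioning Gaussian covariates on their directions and using Jensen's inequality gives
$$R_0\le d/(m-1).\tag{1}$$

### 2.2 Exact Identities

For a $d\times2$ matrix $U=(u_1,u_2)$, put $Q=U'U$ and $y=U'x$. Define
$$\varphi=E_P\,e^{-|y|^2},\qquad \langle f\rangle=\varphi^{-1}E_P\big[f(x)e^{-|y|^2}\big],\qquad B=\langle xx'\rangle,\qquad A=B^{-1}.$$
These are deterministic functions of $U$. Now make $U$ random: given the sample, let its columns be independent $N(0,S^{-1}/2)$. Then $R(P)=E\operatorname{tr}Q$. From now on $E$ denotes expectation over $U$, and $E_0$ the same expectation when $P=P_0$.

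Writing an inverse determinant as a Gaussian integral is standard in random matrix theory (Efetov, 1997). We combine this device with the formula for an expected determinant (van der Vaart, 1965) and its version for the adjugate (Dereziński et al., 2022). All proofs are in the Appendix.

**Proposition 1.** *The density of $U$ is $\mu=\frac{n!}{m!\,\pi^d}\varphi^n\det B$. Moreover, $\varphi(U)\sim\mathrm{Beta}(k,d)$ and $E(S^{-1}\mid U)=A/k$. For every fixed $x$ and every $f\in C^1[0,1]$,*
$$E\Big[f(\varphi)\Big\{n-\frac{e^{-|y|^2}}{\varphi}(m+x'Ax)\Big\}\Big]=E\big[f'(\varphi)(e^{-|y|^2}-\varphi)\big].\tag{2}$$

To handle the length of $x$, put $s=|x|^2$ and let $\eta=\eta(s)$ be the unique solution in $[-d/(2m),1)$ of
$$(1-\eta)^2s=d+2m\eta .$$
Let $v=\eta^2(4m+3s-2\eta s)$, which is at least $\eta^2(4m+s)$, and let $V=E_P\,v$.

**Proposition 2.** *We have $s-d=2n\eta+v$, and*
$$kR(P)=d+V+E\big\langle|Ax-(1-\eta)x|^2\big\rangle.\tag{3}$$

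Dropping the last two terms recovers Mourtada's bound. The last term is positive even for $P_0$, and the main work is to show that it cannot be made appreciably smaller at a net gain.

### 2.3 Optimality of the Sphere

We measure the distance from the sphere by
$$\Delta(P)=E_P\frac{(|x|^2-d)^2}{n+|x|^2}+E_0(\varphi-\varphi_0)^2 .$$
The function $\varphi$ determines the law of $(u'x)^2$ for every $u$. Hence $\Delta(P)=0$ exactly when $x$, multiplied by a random sign, has law $P_0$. Our main result is the following.

**Proposition 3.** *For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $2\le d\le(1-\delta)n$ and all $P$,*
$$R(P)\ \ge\ R(P_0)+\frac cn\,\Delta(P)-e^{-cn}.$$

Thus no distribution improves on the sphere by more than $e^{-cn}$. Any distribution that improves on it at all has exponentially small $\Delta(P)$.

The proof recenters the square in (3) so that it vanishes at $P_0$. This leaves terms that are linear in $P-P_0$. Under $\mu_0$, rotation invariance makes their means of second order. Identity (2) bounds the Hellinger distance between $\mu$ and $\mu_0$ by the recentered square, so their means under $\mu$ are of second order too. An integration by parts removes the one term whose coefficient is too large for this argument.

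## 3 Computing the Optimal Risk

Under $P_0$, the density of $U$ depends only on the eigenvalues $q_1,q_2$ of $Q$. Writing $x_{(i)}$ for the coordinates of $x$, we have
$$\varphi_0=E_{P_0}e^{-q_1x_{(1)}^2-q_2x_{(2)}^2},\qquad b_i=-\frac{\partial\log\varphi_0}{\partial q_i},\qquad \det B_0=b_1b_2\Big(\frac{d-b_1-b_2}{d-2}\Big)^{d-2},$$
where the last factor is omitted if $d=2$. Let
$$\rho(q_1,q_2)=\varphi_0^n\det B_0\,(q_1q_2)^{(d-3)/2}|q_1-q_2| .$$
Propositions 1 and 3, with the usual Jacobian for singular values, give
$$\inf_PR(P)=\frac{\int_0^\infty\!\int_0^\infty(q_1+q_2)\rho\,dq_1dq_2}{\int_0^\infty\!\int_0^\infty\rho\,dq_1dq_2}+O(e^{-cn}).\tag{4}$$
A simple approximation, derived in Appendix C, is
$$\inf_PR(P)=\frac d{n-d-1}\Big\{1-\frac2n+O(n^{-2})\Big\}.\tag{5}$$
So the minimum lies about a fraction $d/n$ of the way from Mourtada's lower bound to the Gaussian value.

## 4 Conclusions

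We have shown that the sphere is the most favorable covariate distribution for linear regression, up to an exponentially small error, whenever $d/n$ is bounded away from one. No independence or tail condition is placed on its competitors.

Two cases are not covered. The error term comes from the rare event that $Q$ is far from its typical value, and exact optimality would need a comparison on that event as well. Our constants also deteriorate as $\delta\to0$, so Proposition 3 says nothing about $n-d=o(n)$. Propositions 1 and 2 remain valid there.

## Appendix A: Proofs of Propositions 1 and 2

Given the sample, $U$ has density $\pi^{-d}\det S\prod_ie^{-|U'x_i|^2}$. If the $x_i$ are drawn from the tilted law $\langle\cdot\rangle$, the Cauchy–Binet formula shows that $\det S$ has mean $\frac{n!}{m!}\det B$ and that $\operatorname{adj}S$ has mean $\frac{n!}{k!}\operatorname{adj}B$. This gives $\mu$ and $E(S^{-1}\mid U)$.

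The density for sample size $n+j$ also integrates to one. Hence $E\varphi^j=\frac{n!(m+j)!}{m!(n+j)!}$, and these are the moments of $\mathrm{Beta}(k,d)$.

Now fix $x_n=x$ and write $\det S=\det S_{n-1}+x'\operatorname{adj}(S_{n-1})x$, where $S_{n-1}$ omits $x_n$. The same calculation shows that the conditional density of $U$ is
$$\mu\cdot\frac{e^{-|y|^2}(m+x'Ax)}{n\varphi}.\tag{6}$$
Integrating (6) at sample size $n+j$ gives (2) for $f(\varphi)=\varphi^j$. Polynomial approximation in $C^1$ completes the proof of Proposition 1.

The function $(d+2m\eta)/(1-\eta)^2$ increases from $0$ to $\infty$ on $[-d/(2m),1)$, so $\eta$ is well defined. Its equation reads $s-d=\eta\{2m+(2-\eta)s\}$. Therefore
$$s-d-2n\eta=2\eta(s-d)-\eta^2s=v,$$
and $V=-2nE_P\eta$. Since $\langle x'Ax\rangle=d$,
$$\big\langle|Ax-(1-\eta)x|^2\big\rangle=\operatorname{tr}A-d+2\langle\eta(m+x'Ax)\rangle .$$
By (2) with $f=1$, the last term has mean $2nE_P\eta=-V$. Also $E\operatorname{tr}A=kR(P)$. This proves Proposition 2. ∎

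## Appendix B: Proof of Proposition 3

Constants $c$, $C$ and those in $O(\cdot)$ depend only on $\delta$. A number $\varepsilon\in(0,1/4)$ is chosen at the end, and $n$ is large given $\varepsilon$ and $\delta$. We write $E[f;\Omega]=E[f1_\Omega]$, use $\|\cdot\|$ for the operator norm, and put
$$q=\operatorname{tr}Q,\qquad q_*=\frac d{2k},\qquad r=\|Q-q_*I\|_F .$$

Until the last step, assume that $R=R(P)$ satisfies $k(R-R_0)\le1$. Then (1) and (3) give $V\le C$. Since $|s-d|\le C|\eta|(n+s)$,
$$nE_P\eta^2+E_P\eta^2s+E_P|\eta(s-d)|+E_P\frac{(s-d)^2}{n+s}\le CV.\tag{7}$$

Let $\Gamma(U)$ be a symmetric $2\times2$ matrix such that $U\Gamma$ is Lipschitz, and let $\nabla_a$ be the gradient in $u_a$. Gaussian integration by parts given $S$, followed by $E(S^{-1}\mid U)=A/k$, gives
$$E\big[2k\operatorname{tr}\{\Gamma(Q-q_*I)\}-\operatorname{tr}\Gamma\,(\operatorname{tr}A-d)\big]=E\sum_{a,b}u_b'A\nabla_a\Gamma_{ab}.\tag{8}$$
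This is a Stein kernel identity in the sense of Ledoux et al. (2015). If $\Gamma$ depends only on $Q$, the sum equals $\operatorname{tr}(\hat\Gamma\,U'AU)$, where the symmetric matrix $\hat\Gamma$ is linear in the first derivatives of $\Gamma$. We also use $\nabla_a\varphi=-2\varphi Bu_a$.

### Step 1. The sphere

Rotate so that $UU'=\operatorname{diag}(q_i)$, with $q_i=0$ for $i>2$. Then $B_0=\operatorname{diag}(b_i)$ has trace $d$, and $b_3=\dots=b_d$. The tangent field $x_{(i)}(e_i-x_{(i)}x/d)$ has divergence $1-x_{(i)}^2$ on the sphere. Integration by parts gives
$$1-b_i=2q_ib_i-\tfrac2d\langle x_{(i)}^2|y|^2\rangle_0.\tag{9}$$
Hence $A_0\preceq I+2UU'$ and $\|B_0\|\le3$. The function $g(Q)=\operatorname{tr}A_0-d$ satisfies
$$0\le g\le2q,\qquad E_0g=kR_0-d .$$
Also $\varphi_0\ge e^{-q}$ by Jensen's inequality.

For $j=1,2$, let $E_{[j]}$ refer to the density proportional to $(d-|x|^2)^{j-1}$ on the ball of radius $\sqrt d$. Two applications of the divergence theorem give
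$$E_{P_0}[xx'f]=E_{[1]}[f]\,I+\tfrac d{d+2}E_{[2]}\nabla^2f.$$
Take $f=e^{-|y|^2}$, and let $\tilde x$ be the first two coordinates of $x$. We obtain
$$B_0=(1+\alpha)I-UGU',\qquad G=\frac{2d}{(d+2)\varphi_0}E_{[2]}\big[(I-2Q\tilde x\tilde x')e^{-\tilde x'Q\tilde x}\big].$$
Here $1+\alpha=E_{[1]}e^{-|y|^2}/\varphi_0$, and taking traces gives $\alpha=\operatorname{tr}(GQ)/d$. The matrix $G$ is symmetric and commutes with $Q$.

The moments of $\tilde x$ are bounded uniformly in $d$. So on $\{r\le1\}$, $G$ and its first three derivatives in $Q$ are bounded by $C$, and $cI\preceq B_0\preceq3I$. By the Woodbury formula,
$$A_0=(1+\alpha)^{-1}I+UG_1U',$$
where $G_1$, and hence $g$, obey the same bounds as $G$. In particular, $B_0-I$ and $A_0-I$ have nuclear norm at most $C$ there.

Call a matrix function $H$ on $\{r\le2\varepsilon\}$ *tame* if
$$H=a(Q)I+UK(Q)U',\qquad |a|\le C(\varepsilon/d+1/n),\qquad K=K',\quad\|K\|\le C.$$
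Call it *small* if in addition $\|UKU'\|\le C\varepsilon$. The matrices $A_0-I$, $I-B_0$ and $I-B_0^2$ are tame. If $H$ is small, then $\|H\|_F\le C\varepsilon$ and $A_0HA_0$ is small.

At $Q=q_*I$ we have $b_1=b_2=b_*$, with $(1+2q_*)^{-1}\le b_*\le1$. The upper bound holds because the tilt decreases in $|\tilde x|^2$. Put $c_*=(1-b_*^2)/(q_*b_*)$, so that $0\le c_*\le C$. For $i=1,2$ we have $1-b_i^2-c_*q_ib_i=O(r)$. Therefore
$$I-B_0^2=c_*B_0UU'+H_*,\qquad H_*\text{ small}.\tag{10}$$

### Step 2. Recentering the square

Let $\Omega=\{r\le2\varepsilon,\ \varphi\ge\delta/4\}$. Put $\bar B=B_0$ on $\Omega$ and $\bar B=I$ elsewhere. Define
$$J=V+E\big\langle|\bar BAx-(1-\eta)x|^2\big\rangle,$$
$$D=\big\langle|\bar BAx-x|^2\big\rangle=\operatorname{tr}\{(B-\bar B)A(B-\bar B)\}.$$
Expanding the squares in (3) and using $\operatorname{tr}B_0=d$ gives
$$kR-d=J+E[g+T_1+T_2;\Omega],\tag{11}$$
where
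$$T_1=\operatorname{tr}\{(I-B_0^2)(A-A_0)\},\qquad T_2=2\langle\eta\,x'(I-B_0)Ax\rangle .$$
By (2), $E\langle\eta^2s\rangle\le(n/m)E_P\eta^2s$. Hence $ED\le CJ$.

If $\lambda_i$ are the eigenvalues of $\bar B^{-1}B$, then $D$ is within constant factors of $\sum_i(\lambda_i+\lambda_i^{-1}-2)$. It follows that
$$\|A-\bar B^{-1}\|_F\le C(1+D),\qquad |\operatorname{tr}(A-\bar B^{-1})|\le C(\sqrt{dD}+D).\tag{12}$$
On $\Omega$ we have $B\preceq I/\varphi\preceq CI$, and so $\|B-B_0\|_F^2\le CD$.

### Step 3. Concentration

Call a quantity *negligible* if it is at most $e^{-c'n}$ for some $c'=c'(\varepsilon,\delta)>0$. The variable $\varphi$ is distributed as the $k$th smallest of $n$ uniform variables, and $k\ge\delta n$. By Hoeffding's inequality, $\mu(\varphi<\delta/2)$ is negligible.

For a constant $\beta>0$, put
$$p(r)=\min\{1,e^{\beta\varepsilon k(r-\varepsilon/2)}\},\qquad\theta(r)=\min\Big\{1,\int_0^rp\Big\}.$$
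Then $\theta\le\min(r,p)$. Apply (8) to $\Gamma=\theta(r)(Q-q_*I)/r$, whose derivative in $Q$ is at most $Cp/(1+r)$. By (12),
$$2kE[\theta r]\le CE\big[\theta\sqrt{dD}+p(1+D)\big].$$
Since $C\theta\sqrt{dD}\le k\theta r+C'D$, we get $kE[\theta r]\le C_1E[p+D]$, with $C_1$ independent of $\beta$.

We have $p\le\beta\varepsilon k\theta+p(0)$. Considering $r<\varepsilon/4$ and $r\ge\varepsilon/4$ separately gives $p\le4\beta k\theta r+e^{-\beta\varepsilon^2k/4}$. With $\beta=1/(8C_1)$ we conclude that
$$n\varepsilon^2\mu(r>\varepsilon)+nE[r;r>1]\le C\,ED+\text{negligible}.\tag{13}$$

Apply this to $P_0$. There $D=0$ on $\Omega$ and $D=g\le C(1+r)$ elsewhere. So, apart from a negligible term, $E_0D$ is absorbed by the left side of (13). Hence $E_0[1+r;r>\varepsilon]$ and $J_0=E_0D$ are negligible.

Only finitely many negligible quantities occur in the proof. Choose $c_\varepsilon>0$ so that $n^2$ times each of them is at most $e^{-c_\varepsilon n}$ for large $n$, and set
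$$Z=J+e^{-c_\varepsilon n}.$$

### Step 4. Comparing the two densities

Put
$$t=\log(\varphi/\varphi_0),\qquad\ell=\log(\mu/\mu_0)=nt+\log\det(A_0B),$$
and let $\Omega_1=\{r\le1,\ \varphi\ge\delta/4\}$. Fix a smooth function $\chi_2$ with values in $[0,1]$ that vanishes on $[0,\delta/4]$ and equals one on $[\delta/2,1]$.

Average (2) over $x\sim P_0$ with $f=\chi_2$. This shows that $|E[\chi_2(\varphi)L]|$ is negligible, where
$$L=n-e^{-t}(m+\operatorname{tr}AB_0).$$
On $\{\varphi\ge\delta/4\}$ we have $-C(n+D)\le L\le n$. By (13), it follows that $E[L;\Omega_1]\le CZ$.

Let $D_1=\operatorname{tr}(AB_0+A_0B)-2d$. Then $D_1\le CD$ on $\Omega$. On $\Omega_1\setminus\Omega$, the nuclear norm bounds of Step 1 give $D_1\le C(1+D)$. Hence $E[D_1;\Omega_1]\le CZ$.

Applying $\log\lambda\le\lambda-1$ to the eigenvalues of $A_0B$ gives
$$m+\operatorname{tr}AB_0\le n-\log\det(A_0B)+D_1\le n\det(A_0B)^{-1/n}+D_1 .$$
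So $L\ge n(1-e^{-\ell/n})-CD_1$ on $\Omega_1$. Also $E[e^{-\ell}-1;\Omega_1]=\mu(\Omega_1^c)-\mu_0(\Omega_1^c)$. Together these give
$$E\big[n(1-e^{-\ell/n})+e^{-\ell}-1;\ \Omega_1\big]+\mu_0(\Omega_1^c)\le CZ .$$

On $\Omega_1$ we have $\ell\le Cn$. Comparing derivatives in $\ell$ shows that the integrand is then at least $c\psi(\ell)$, where $\psi(\ell)=\ell-1+e^{-\ell}$. Since $\psi(\ell)\ge(1-e^{-\ell/2})^2$,
$$E[\psi(\ell);\Omega]+\mu_0(\Omega_1^c)\le CZ,\qquad \mathcal H^2:=\int(\sqrt\mu-\sqrt{\mu_0})^2\le CZ.\tag{14}$$

Now put $z=nt+2n\langle\eta\rangle$. On $\Omega$,
$$\log\det(A_0B)=\operatorname{tr}A_0(B-B_0)+O(D),\qquad\operatorname{tr}(B-B_0)=2n\langle\eta\rangle+O(V),$$
the second by Proposition 2. Therefore
$$z=\ell-\operatorname{tr}\{(A_0-I)(B-B_0)\}+O(D+V).\tag{15}$$

Let $\omega(z)=\min(z^2,|z|)$. We have $\omega(\ell)\le C\psi(\ell)$, and the trace in (15) is $O(\sqrt D)$. On $\Omega$, $t$ is bounded and $\langle\eta\rangle^2\le CV/n$. Hence
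$$E[\omega(z)+t^2;\Omega]\le CZ.\tag{16}$$
By (13) and (16), the set $\mathcal G=\{r\le\varepsilon,\ \varphi\ge\delta/2,\ |z|<n\varepsilon^2\}$ satisfies
$$\mu(\mathcal G^c)\le CZ/(n\varepsilon^2)\le\varepsilon Z.\tag{17}$$

Finally, let $\chi=\chi_1(r)\chi_2(\varphi)$, where $\chi_1$ falls linearly from $1$ at $\varepsilon$ to $0$ at $2\varepsilon$ and is constant elsewhere. Then $1_{\mathcal G}\le\chi\le1_\Omega$ and, almost everywhere,
$$|u_b'A\nabla_a\chi|\le C\varepsilon^{-1}(1+D)1_{\Omega\setminus\mathcal G}.\tag{18}$$

### Step 5. Three estimates

We prove the following.

**(a)** If $H$ is small, then $E[\operatorname{tr}H(B-B_0);\Omega]$ and $E[\operatorname{tr}H(A-A_0);\Omega]$ are $O(\varepsilon Z)$.

**(b)** If $H$ is $I-B_0$ or $UU'$, $|h(Q)|\le C$ on $\{r\le2\varepsilon\}$, and $1_{\mathcal G}\le w\le1_\Omega$, then $E[w\langle\eta(x'HAx+h)\rangle]=O(\varepsilon Z)$.

**(c)** If $f(Q)$ and its first three derivatives are bounded by $C$ on $\{r\le1\}$, then $E[f;\Omega]=E_0[f;r\le2\varepsilon]+O(\varepsilon Z)$.

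We use two facts. First, $\mu-\mu_0=2\sqrt\mu(\sqrt\mu-\sqrt{\mu_0})-(\sqrt\mu-\sqrt{\mu_0})^2$. So for bounded $\xi(U)$,
$$|E\xi-E_0\xi|\le2\mathcal H\,(E\xi^2)^{1/2}+\mathcal H^2\sup|\xi|.\tag{19}$$

Second, $\mu_0$ is invariant under left rotations of $U$. When averaging a function of $(s,y,Q)$ under $\mu_0$ given $Q$, we may therefore replace $x\sim P$ by $\sqrt\zeta\,x$, where $x\sim P_0$ and $\zeta$ is independent with the law of $s/d$. Suppose that $F(\zeta)$, which may depend on $Q$, satisfies $F(1)=0$, $|F'|\le M$ and $|F''|\le Mq$. Since $E_P\zeta=1$,
$$E_0|E_PF(\zeta)|\le2M\,E_0E_P\min\{q(\zeta-1)^2,|\zeta-1|\}\le CMV/d.\tag{20}$$
The last inequality uses concavity in $q$, the bound $E_0q\le Cd/n$ from (1), and (7).

Put $\nu=\varepsilon+d/n$, so that $\nu/d\le2\varepsilon$. On $\{r\le2\varepsilon\}$ we have $q\le C\nu$ and $E_{P_0}|y|^4\le3q^2$. Thus $E_{P_0}(x'Hx)^2\le C\nu^2$ for tame $H$. The functions $\xi$ below are set to zero when $r>2\varepsilon$.

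*Proof of (a).* Let
$$\xi=e^t\operatorname{tr}H(B-B_0)=\varphi_0^{-1}E_P\big[(x'Hx-\operatorname{tr}HB_0)e^{-|y|^2}\big].$$
We have $\varphi B\preceq I$. By Proposition 2 and (7), $E_P|s-d|\le\min(2d,C\sqrt n)$. These bounds give $\sup|\xi|\le C\varepsilon$. On $\Omega$ we also have $|\xi|\le C\varepsilon\sqrt D$. So (19) gives $E\xi-E_0\xi=O(\varepsilon Z)$.

Apply (20), with $M=C\nu$, to
$$F(\zeta)=\varphi_0^{-1}E_{P_0}\big[(\zeta x'Hx-\operatorname{tr}HB_0)e^{-\zeta|y|^2}\big].$$
This gives $E_0\xi=O(\varepsilon V)$. Removing the factor $e^t$ on $\Omega$ costs at most $C\varepsilon E[|t|\sqrt D;\Omega]=O(\varepsilon Z)$, and the rest of $\{r\le2\varepsilon\}$ has negligible $\mu$-measure. This proves the first claim. The second follows by applying the first to $A_0HA_0$, because
$$A-A_0=-A_0(B-B_0)A_0+A_0(B-B_0)A(B-B_0)A_0$$
and the last term contributes $O(\varepsilon D)$ to the trace.

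*Proof of (b).* Write $Ax=A_0x+A_0(B_0Ax-x)$. On $\Omega$, (7) gives $\langle\eta^2|Hx|^2\rangle\le C\varepsilon^2V$. By Cauchy–Schwarz, replacing $A$ by $A_0$ costs $O(\varepsilon\sqrt{VD})$.

The matrix $HA_0$ is tame. Let $\xi=e^t\langle\eta(x'HA_0x+h)\rangle$. By (7), $\sup|\xi|\le C\varepsilon\sqrt V$, so (19) gives $E\xi-E_0\xi=O(\varepsilon Z)$.

Given $Q$, the $\mu_0$-mean of $\xi$ is $E_P[\eta F(\zeta)]$ for a function with $|F(1)|\le C$ and $|F'|\le C\nu$. In absolute value this is at most
$$C|E_P\eta|+C\nu d^{-1}E_P|\eta(s-d)|\le C\varepsilon V.$$
By (16) and (17), removing $e^t$ and inserting $w$ costs $O(\varepsilon Z)$.

*Proof of (c).* We first show that, for any bounded function $h(Q)$,
$$\Big|\int_{r\le2\varepsilon}h\,(\mu-\mu_0)\Big|\le CnZ\sup_{r\le2\varepsilon}|h|.\tag{21}$$
Let
$$\Lambda=e^t(m+\operatorname{tr}A_0B)-n=\varphi_0^{-1}E_P\big[(m+x'A_0x)e^{-|y|^2}\big]-n.$$
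Then $|\Lambda|\le Cn$ on $\{r\le2\varepsilon\}$. By (20) with $M=Cn$, the integral of $h\Lambda\mu_0$ over this set obeys the bound in (21). It remains to integrate $|e^\ell-1-\Lambda|\mu_0$.

On $\Omega\cap\{|\ell|\le1,\ D\le1\}$ we have $\mu_0\le e\mu$ and $|e^\ell-1-\ell|\le\ell^2$. There also
$$0\le\Lambda-\ell=m(e^t-1-t)+\sum_i\{e^t\lambda_i-1-\log(e^t\lambda_i)\}\le C(nt^2+D).$$
By (14) and (16), this set contributes $O(nZ)$. The rest of $\{r\le2\varepsilon\}$ has $\mu$-measure $O(Z)$. By the Hellinger bound its $\mu_0$-measure is $O(Z)$ too, so it also contributes $O(nZ)$. This proves (21).

Now let $\Gamma=\int_0^1\nabla f(q_*I+\tau(Q-q_*I))\,d\tau$, so that $f-f(q_*I)=\operatorname{tr}\Gamma(Q-q_*I)$. Apply (8) to $\chi\Gamma/(2k)$. By (12), (17) and (18),
$$E[f-f(q_*I);\Omega]=E[\operatorname{tr}H(A-A_0)+f_1;\Omega]+O(\varepsilon Z),$$
where
$$H=\frac{(\operatorname{tr}\Gamma)I+U\hat\Gamma U'}{2k},\qquad f_1(Q)=\frac{g\operatorname{tr}\Gamma+\operatorname{tr}(\hat\Gamma\,U'A_0U)}{2k}.$$
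The matrix $H$ is small, so (a) removes its term.

The same relation holds for $P_0$, with $Z_0\le2Z$. Subtract the two relations. Constants contribute $O(\varepsilon Z)$ by (17). The function $f_1$ has Lipschitz constant $C/n$, so $f_1-f_1(q_*I)=O(\varepsilon/n)$ on $\{r\le2\varepsilon\}$. By (21), it contributes $O(\varepsilon Z)$ as well.

### Step 6. The remaining term

Let $W=\operatorname{tr}\{B_0UU'(A-A_0)\}$. We show that
$$E[W;\Omega]\ge-C\varepsilon Z.\tag{22}$$
We have $\nabla_at=-2(B-B_0)u_a$ and $\nabla_a\langle\eta\rangle=-2\langle\eta xx'\rangle u_a+2\langle\eta\rangle Bu_a$. Hence
$$\frac1n\sum_au_a'A\nabla_az=2W-4\langle\eta(x'UU'Ax-q)\rangle .$$

Let $\hat z$ be $z/n$ truncated to $[-\varepsilon^2,\varepsilon^2]$, and let $w=\chi1\{|z|<n\varepsilon^2\}$. Apply (8) to $\Gamma=\chi\hat zI$. By (18) and (b),
$$E[wW]=E[\chi\hat z(kq-\operatorname{tr}A)]+O(\varepsilon Z).$$

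Write $kq-\operatorname{tr}A=nf-\operatorname{tr}(A-A_0)$, where $f=(kq-d-g)/n$. This $f$ satisfies the conditions of (c), and $|f|\le C\varepsilon$ on $\{r\le2\varepsilon\}$. Since $n\hat z^2\le\varepsilon^2\omega(z)$, (12) gives, on $\Omega$,
$$|\hat z\operatorname{tr}(A-A_0)|\le C(\varepsilon D+n\hat z^2/\varepsilon)\le C\varepsilon\{D+\omega(z)\}.$$
Also $n\chi\hat z=z$ on $\mathcal G$, and $|n\chi\hat z-z|\le1+\omega(z)$ elsewhere. Therefore
$$E[wW]=E[fz;\Omega]+O(\varepsilon Z).$$

Substitute (15), with $\ell=(1-e^{-\ell})+\psi(\ell)$. Each resulting term is $O(\varepsilon Z)$:

- The terms $\psi(\ell)$ and $O(D+V)$ are controlled by (14) and $|f|\le C\varepsilon$.
- The trace term is controlled by (a), since $f\cdot(A_0-I)$ is small.
- The last term is $\int_\Omega f(\mu-\mu_0)$. It is controlled by (c), since $\mu_0(\{r\le2\varepsilon\}\setminus\Omega)\le CZ$ by (14).

Thus $E[wW]=O(\varepsilon Z)$. The matrices $B_0$ and $UU'$ commute and are positive semidefinite, so $W\ge-q\ge-C$ on $\Omega$. Together with (17), this proves (22).

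### Step 7. Completing the proof

By (10), (a), (22) and $c_*\ge0$, we have $E[T_1;\Omega]\ge-C\varepsilon Z$. By (b), $E[T_2;\Omega]=O(\varepsilon Z)$. By (c) and Step 3, $E[g;\Omega]=kR_0-d+O(\varepsilon Z)$. Substituting in (11) gives
$$k(R-R_0)\ge J-C\varepsilon Z .$$
The constant $C$ does not depend on $\varepsilon$. Choosing $\varepsilon$ with $C\varepsilon\le1/2$, we obtain
$$k(R-R_0)\ge Z/2-e^{-c_\varepsilon n}.$$

By (14), (16) and (17),
$$E_0(\varphi-\varphi_0)^2\le2E(\varphi-\varphi_0)^2+2\mathcal H^2\le CZ.$$
With (7), this gives $\Delta(P)\le CZ$, which proves the proposition when $k(R-R_0)\le1$.

If $k(R-R_0)>1$, then (1), (3) and (7) give $\Delta(P)\le CV+1\le Ck(R-R_0)$ directly. ∎

## Appendix C: Proof of (5)

Divide (9) by $b_i$ and sum over $i$. This gives $g=2q-\frac2d\langle x'A_0x\,|y|^2\rangle_0$, and so
$$(m-1)R_0=d-\tfrac2dE_0\langle x'A_0x\,|y|^2\rangle_0 .$$
By (6), $E_0\langle(m+x'A_0x)|y|^2\rangle_0=E_0\operatorname{tr}(U'SU)=d$. Therefore
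$$E_0\langle x'A_0x\,|y|^2\rangle_0=\frac{d^2}n+\frac mnE_0\langle(x'A_0x-d)|y|^2\rangle_0 .$$

By Step 1, the last bracket is $O(q^2)$ on $\{r\le1\}$. Elsewhere it is $O(dq)$, and its contribution is negligible by Step 3. Finally, $E_0q^2\le2E_0(\operatorname{tr}S^{-1})^2\le Cd^2/n^2$, by the comparison with Gaussian covariates used for (1). Hence $(m-1)R_0=d-2d/n+O(d/n^2)$, and (5) follows from Proposition 3. ∎
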